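# Beyond Universality: Sample Complexity and Phase Transitions of Structured Estimation with I.I.D. Sub-Exponential Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples a sub-exponential design needs to satisfy the restricted eigenvalue condition on a closed convex cone in $\mathbb R^p$, and whether the passage from failure to success is sharp. The entries of the design are i.i.d. from a fixed centered sub-exponential law. For Laplace entries, we prove a lower bound that matches the known upper bound on *every* nonzero cone: the sample complexity has order $1+w_g^2+w_e$, where $w_g$ and $w_e$ are the Gaussian and exponential widths. This can be $\sqrt{\log p}$ times the Gaussian sample complexity. We also characterize the laws that have a sharp phase transition on all cones, in all dimensions: some sample mean must be dominated, in the convex order, by half of a single entry. A transition at $n$ samples then has width $O(\sqrt n)$. The Gaussian, Laplace and logistic laws meet this condition, while the Rademacher, one-sided exponential and Gumbel laws do not. Finally, for every law the transition is sharp once the mean sample complexity is much larger than $\log p\,(\log\log p)^2$. One-sided exponential entries show that this scale cannot be lowered.

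## 1 Introduction

Let a structured parameter $\theta^*\in\mathbb R^p$ be observed through the linear model

$$y=X\theta^*+\omega, \tag{1}$$

with design $X\in\mathbb R^{n\times p}$ and noise $\omega$. Estimators based on a norm $R(\cdot)$ are analyzed through the restricted eigenvalue (RE) condition

$$\inf_{u\in A}\frac1{\sqrt n}\|Xu\|_2\ge\kappa>0, \tag{2}$$

where $A$ is the set of unit vectors in a cone determined by $R$ and $\theta^*$ [3, 5]. For Gaussian designs and convex cones the picture is complete. The left side of (2) becomes positive at about $w_g^2(A)$ samples, within a window of width $O(1+w_g(A))$ [2].

Sivakumar, Banerjee and Ravikumar [21] took up sub-exponential designs. They bounded the RE sample complexity by the square of the exponential width $w_e(A)$, and proved $w_e(A)\lesssim w_g(A)\sqrt{\log p}$. For Lasso and Group Lasso they recovered the Gaussian order, and they proposed extending this to all norms. Their experiments also showed a sharp phase transition for extreme-value designs.

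Later work improved the upper bound. For independent entries, the mixed-tail analysis of Genzel and Kipp [10] yields sufficiency of $O(1+w_g^2+w_e)$ samples; see [26] for related width comparisons for sums of log-concave vectors. Known counterexamples to Gaussian sample complexity use specially built spiky or heavy-tailed rows and particular cones [14, 9, 25]. Oymak and Tropp [17] proved that the Gaussian transition is universal over a large class of independent entries, with an error of $o(p)$ samples. That result leaves open both the location and the existence of a transition for cones of small width.

We address both questions for designs with i.i.d. centered sub-exponential entries. Let $N$ be the first sample size at which the left side of (2) is positive on a given nonzero closed convex cone. For Laplace entries we prove

$$E N\asymp 1+w_g^2(A)+w_e(A),\qquad \operatorname{Var}N\lesssim E N,$$

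with absolute constants. So the exponential width of [21] is a real cost on every cone, and it enters to the first power. A weighted $\ell_1$ norm then shows that the Gaussian order does not extend to all norms. The transition remains sharp even when it occurs far from the Gaussian one.

Sharpness is not automatic. We find a necessary and sufficient condition on the entry law, and it fails when either tail is too *light*. For Gumbel or Rademacher entries, there are polyhedral norms and arbitrarily large $n$ such that $n/2$ samples succeed with probability above $1/8$, while $n$ samples fail with probability above $1/8$. Such behavior requires $n=O(\log p\,(\log\log p)^2)$, and for one-sided exponential entries it occurs at this order. It is therefore consistent with [17] and with the experiments in [21].

Section 2 fixes notation and collects tools. Section 3 bounds the fluctuations of $N$ by the probability of success from a single sample. Section 4 characterizes the laws with sharp transitions. Section 5 proves the quantitative bounds, and Section 6 concludes.

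## 2 Background and Preliminaries

The letters $c,L$ denote positive constants that depend only on the entry law and may differ between occurrences.

### 2.1 Problem setup

**Design:** The variable $\xi$ is sub-exponential with mean $0$ and variance $1$. The rows $X_1,X_2,\ldots\in\mathbb R^p$ have i.i.d. entries distributed as $\xi$. The matrix $X$ consists of the first $n$ rows, and $x$ is a further independent row.

**Sample complexity:** A *cone* always means a closed convex cone $D\subseteq\mathbb R^p$. Put $A=D\cap S^{p-1}$ and

$$N(D)=\min\{n\ge0: D\cap X_1^\perp\cap\dots\cap X_n^\perp=\{0\}\},\qquad \tau(D)=EN(D).$$

The left side of (2) vanishes exactly when $n<N(D)$. If $D$ is the descent cone $\{u:R(\theta^*+tu)\le R(\theta^*)\text{ for some }t>0\}$, then $N(D)$ is also the number of noiseless samples at which norm minimization recovers $\theta^*$ uniquely [5].

**Widths:** Let $g$ be a standard Gaussian vector, and let $\zeta$ have i.i.d. symmetric coordinates with $P(|\zeta_j|>t)=e^{-t}$. For $D\ne\{0\}$, define

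$$w_g(A)=E\sup_{u\in A}\langle g,u\rangle,\qquad w_e(A)=E\sup_{u\in A}\langle \zeta,u\rangle,\qquad \nu(A)=1+w_g^2(A)+w_e(A).$$

The *Laplace design* has $\xi=\zeta_1/\sqrt2$. We also use

$$f_D(y)=\sup\{\langle y,u\rangle:u\in D,\ \|u\|_2\le1\},$$

written $f$ when $D$ is clear. This function is nonnegative, convex, positively homogeneous and $1$-Lipschitz. The supremum is attained at the normalized projection $u(y)$ of $y$ onto $D$, taken as $0$ if the projection vanishes. Hence

$$f(y+y')\ge f(y)+\langle y',u(y)\rangle. \tag{3}$$

**Coarse cones:** For even $n$, we say that $D$ is *coarse at $n$* if

$$P(N(D)\le n/2)>1/8\quad\text{and}\quad P(N(D)>n)>1/8.$$

Then $\operatorname{Var}N(D)\ge n^2/256$ and $n/8\le\tau(D)\le4n$. The last bound follows by trying disjoint blocks of $n/2$ rows.

**From cones to norms:** Our coarse cones are generated by polytopes that avoid the origin. Adding a sufficiently small cube to the polytope preserves coarseness, because by compactness $N$ converges pointwise as the cube shrinks. The resulting cone $D$ is pointed and has nonempty interior. For $\theta^*\in-\operatorname{int}D$, the set $(\theta^*+D)\cap(-\theta^*-D)$ is the unit ball of a polyhedral norm. It agrees with $\theta^*+D$ near $\theta^*$, so the descent cone of this norm at $\theta^*$ is $D$.

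### 2.2 Known results

**Tails:** Bernstein's inequality and the Paley–Zygmund inequality give, for some $\beta>0$ depending on $\xi$,

$$P(|\langle x,u\rangle|\ge t)\le2e^{-c\min(t^2/\|u\|_2^2,\ t/\|u\|_\infty)},\qquad P(|\langle x,u\rangle|\ge\|u\|_2/2)\ge\beta. \tag{4}$$

**Chaining:** Suppose the increments of a centered process on $A$ have tails bounded by $2e^{-c\min(t^2/\|u-v\|_2^2,\ t/(a\|u-v\|_\infty))}$. Then its expected supremum is at most $L(w_g(A)+a\,w_e(A))$ [22, Theorems 1.2.7, 2.1.1, 5.2.7]. For $p\ge2$, [21, Theorem 1] gives

$$w_e(A)\le Lw_g(A)\sqrt{\log p}. \tag{5}$$

**Small-ball inequality** [12, 23]: Let $W_n=E\sup_{u\in A}\langle n^{-1/2}\sum_i\varepsilon_iX_i,u\rangle$, with independent random signs $\varepsilon_i$. With probability at least $1-e^{-t^2/2}$,

$$\inf_{u\in A}\|Xu\|_2\ge\beta\sqrt n/4-2W_n-t/4. \tag{6}$$

**Concentration** [4, 15]: If a function $F$ of independent Laplace variables is $a$-Lipschitz in $\ell_2$ and $b$-Lipschitz in $\ell_1$, then

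$$P(|F-EF|\ge t)\le2e^{-c\min(t^2/a^2,\ t/b)}. \tag{7}$$

For a convex $1$-Lipschitz function of independent, uniformly bounded variables, Talagrand's inequality bounds the same probability by $Le^{-ct^2}$.

**Convex order** [20]: We write $Y\preceq Y'$ if $E\phi(Y)\le E\phi(Y')$ for all convex $\phi$. For vectors with independent coordinates, domination in each coordinate gives this inequality for all convex functions of the vector. For $0<q<1$, the *expected shortfall*

$$\mathrm{ES}_q(Y)=\max\{E[hY]:0\le h\le1/q,\ Eh=1\}$$

is the average of the top $q$-fraction of the law of $Y$. It is monotone and subadditive in $Y$, and nonincreasing in $q$. For centered variables, $Y\preceq Y'$ holds if and only if $\mathrm{ES}_q(Y)\le\mathrm{ES}_q(Y')$ for all $q$. Also, for centered $Y$,

$$q\,\mathrm{ES}_q(Y)=(1-q)\,\mathrm{ES}_{1-q}(-Y). \tag{8}$$

We set $S_\pm(q)=\mathrm{ES}_q(\pm\xi)>0$.

### 2.3 Contributions

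The new results are the characterization in Theorem 1, the lower bound in Theorem 2, and the matching bounds in Theorem 3. Proposition 1 is known and is included for completeness.

Several ideas are borrowed. The martingale in Section 3 was used by Aldous [1] for increasing set-valued processes; we add an exchange argument that controls its increments. The principle that coarse thresholds have small causes is due to Friedgut [8]. The alternative between contraction of averages and the appearance of cubes parallels Pisier's theorem on nontrivial type [19]. Counting sign patterns goes back to Cover [6], and locating a random convex hull through half-space probabilities follows [7].

## 3 Relationship between Fluctuations and Recovery from One Sample

For $k>0$, define

$$\varphi_p(k)=\sup\{P(N(D)=1):D\subseteq\mathbb R^p,\ \tau(D)\ge k\},\qquad V_p=\int_0^\infty2k\,\varphi_p(k)\,dk,$$

with $\sup\emptyset=0$. Since $N(D)$ is at most the waiting time for a row that succeeds alone,

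$$\varphi_p(k)\le1/k. \tag{9}$$

**Lemma 1** *Every cone $D\subseteq\mathbb R^p$ satisfies $\operatorname{Var}N(D)\le V_p\,\tau(D)$. For integers $n\ge2\tau(D)$,*

$$P(N(D)\ge n)\le\exp\Big(-\frac{n}{16(1+V_p)}\Big).$$

*Proof:* By (4), each row reduces the dimension of a nonzero kernel with probability at least $\beta$. Hence $N=N(D)$ has all moments. Let $D_j=D\cap X_1^\perp\cap\dots\cap X_j^\perp$ and

$$M_j=E[N\mid X_1,\ldots,X_j]=\min(j,N)+\tau(D_j).$$

Put $\Delta(D,x)=\tau(D)-\tau(D\cap x^\perp)\ge0$. The increment $M_{j+1}-M_j$ equals $1-\Delta(D_j,X_{j+1})$ when $j<N$, and vanishes otherwise.

We claim that $E\Delta(D,x)^2\le V_p$ for every cone. For fixed $x$, the variable $\sigma=N(D\cap x^\perp)$ is a stopping time with $\sigma\le N$. The strong Markov property gives

$$\Delta(D,x)=E[N-\sigma\mid x]=E[\tau(D_\sigma)\mid x].$$

For $0<k\le\tau(D)$, let $J$ be the last index with $\tau(D_J)\ge k$. If $\tau(D_\sigma)\ge k$, then $\sigma\le J$, and so $D_J\cap x^\perp=\{0\}$. But $D_J$ is independent of $x$. Therefore $P(\tau(D_\sigma)\ge k)\le\varphi_p(k)$. For $k>\tau(D)$ this probability is zero. Jensen's inequality and integration prove the claim.

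The martingale increments are thus at most $1$, with conditional variances at most $V_p\mathbb I[j<N]$. Summing gives the variance bound. For $0<\lambda\le1$, the inequality $e^s\le1+s+s^2$ for $s\le1$ gives $Ee^{\lambda(M_n-\tau(D))}\le e^{\lambda^2V_pn}$. On $\{N\ge n\}$ we have $M_n-\tau(D)\ge n/2$. Take $\lambda=1/(4(1+V_p))$. ∎

Unless $D$ is a line, $A$ is connected, so a linear functional with no zero on $A$ has constant sign there. Hence

$$P(N(D)=1)\le P(f_D(x)=0)+P(f_{-D}(x)=0). \tag{10}$$

We will use this together with $\tau(-D)=\tau(D)$. Lines have $\tau\le1/\beta$, so they do not affect $\varphi_p(k)$ for large $k$.

## 4 Existence of a Phase Transition

Let $\bar\xi_m$ be the average of $m$ independent copies of $\xi$.

**Theorem 1** *For a centered sub-exponential variable $\xi$ of variance one, the following are equivalent.*

*(i) For every sequence of cones $D_j$, in any dimensions, with $\tau(D_j)\to\infty$, we have $N(D_j)/\tau(D_j)\to1$ in probability.*

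*(ii) There is $L$ such that $\operatorname{Var}N(D)\le L\tau(D)$ for all cones in all dimensions.*

*(iii) There is $m_0$ such that $\bar\xi_{m_0}\preceq\xi/2$.*

*(iv) There is an integer $k\ge2$ such that $S_\pm(q^k)\ge2S_\pm(q)$ for both signs and all $q\in(0,1)$.*

*If these conditions hold, then $\sup_pV_p<\infty$. If they fail, then for every large even $n$ some polyhedral norm has a descent cone that is coarse at $n$.*

Chebyshev's inequality gives (ii)⇒(i). The next three subsections close the cycle.

### 4.1 Contraction of Averages Gives a Sharp Transition

Assume (iii). Iterating gives $\bar\xi_{m_0^j}\preceq2^{-j}\xi$. Thus, for every convex positively homogeneous $F$ and $m=m_0^j$,

$$EF\Big(\frac1m\sum_{i\le m}X_i\Big)\le2^{-j}EF(x). \tag{11}$$

Fix $D\neq\{0\}$ and let $w=Ef_D(x)$. We bound both the probability in (10) and $\tau(D)$ in terms of $w$.

**Lemma 2** *Under (iii), $P(f_D(x)=0)\le Le^{-c\sqrt w}$.*

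*Proof:* Let $x_I$ be $x$ with the coordinates outside $I$ set to zero. We first show that

$$s:=Ef(x_I)\ge8\quad\Longrightarrow\quad a:=P(f(x_I)>s/4)\ge\frac1{6m_0}. \tag{12}$$

Take independent copies $Y_1,\ldots,Y_{m_0}$ of $x_I$, and put $T_i=\langle\sum_{l\ne i}Y_l,u(Y_i)\rangle$. Independence gives $ET_i^2\le m_0$, so $E\max_i|T_i|\le m_0$. By (3) and (11),

$$E\max_if(Y_i)\le m_0s/2+m_0\le5m_0s/8.$$

On the other hand, the events on which exactly one $f(Y_i)$ exceeds $s/4$ contribute at least $m_0(3s/4)(1-a)^{m_0-1}$ to this expectation. Thus $1-m_0a\le5/6$, which proves (12).

We may assume $w\ge100$. The set function $I\mapsto Ef(x_I)$ is subadditive and is at most $1$ on singletons. Greedily form disjoint blocks on which its value lies in $[\sqrt w,\sqrt w+1]$, leaving a remainder of value less than $\sqrt w$. By subadditivity there are at least $\sqrt w-2$ blocks. Keep $\lceil\sqrt w/2\rceil$ of them.

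By (12) and independence, with probability at least $1-e^{-c\sqrt w}$ some retained block $I$ has $f(x_I)>\sqrt w/4$. If also $f(x)=0$, then (3) forces $\langle x-x_I,u(x_I)\rangle<-\sqrt w/4$. For each block, this has probability at most $2e^{-c\sqrt w}$, by (4) applied conditionally on $x_I$. A union bound finishes the proof. ∎

The next bound is one-sided. Since $\xi$ need not be symmetric, the symmetrized width in (6) may be much larger than $w$, so we use a change of measure instead.

**Lemma 3** *Under (iii), $\tau(D)\le L(1+w)^L$.*

*Proof:* Let $\mu=E\xi_+=E\xi_->0$ and $\psi(t)=\mathbb I[t>0]-P(\xi>0)$. For a unit vector $z$, let $P_z$ have density

$$\rho_z(x)=\prod_{j\le p}(1+z_j\psi(x_j))$$

with respect to the law of a row. Then $E\rho_z^2\le\prod_j(1+z_j^2)\le e$. Under $P_z$ the coordinates are independent, with means $\mu z_j$ and densities at most $2$ relative to the law of $\xi$.

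Each centered coordinate $\eta=x_j-\mu z_j$ under $P_z$ satisfies $\eta\preceq6\xi$. To see this, it suffices to check that for $t\ge0$ and both signs,

$$E(\pm\eta-t)_+\le2E(\pm\xi+\mu-t)_+\le E(\pm6\xi-t)_+.$$

The first inequality is the density bound. For $t\ge2\mu$, the middle term is at most $E(\pm2\xi-t)_+$. For $t\le2\mu$, it is at most $4\mu\le6\mu-t$. Both cases give the second inequality.

Choose the least $j$ with $2^j\ge240(1+w)/\mu$, and put $m=m_0^j\le L(1+w)^L$. Let $\bar X$ be the average of $m$ independent rows from $P_z$, and let $U=\bar X-\mu z$. By (11), $E[f(U)+|\langle U,z\rangle|]\le6\cdot2^{-j}(1+w)\le\mu/40$. Hence, with probability at least $0.9$,

$$f(U)+|\langle U,z\rangle|<\mu/4. \tag{13}$$

**Covering by caps:** Let $\mathcal N\subseteq A$ be a maximal set with pairwise inner products at most $1/2$. The caps $A_z=\{u\in A:\langle u,z\rangle\ge1/2\}$, $z\in\mathcal N$, cover $A$. For $z\in\mathcal N$, (13) makes $z$ the unique maximizer of $\langle\bar X,\cdot\rangle$ over $\mathcal N$. By Cauchy–Schwarz, this last event has probability at least $0.81e^{-m}$ under the original row law. These events are disjoint, so $|\mathcal N|\le2e^m$.

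**Removing one cap:** Apply (13) under $P_{-z}$. With probability at least $0.9$, we have $\langle\bar X,u\rangle<0$ for all $u\in A_z$. The common kernel of the $m$ rows then misses $A_z$.

We obtain such rows from the actual design by accepting each row with probability $\min(\rho_{-z}/(30m),1)$. Since

$$E\min(\rho_{-z},30m)\ge1-\frac e{30m}\ge1-\frac1{10m},$$

an accepted row is within $1/(10m)$ of $P_{-z}$ in total variation. Collecting $m$ accepted rows takes at most $34m^2$ rows on average. So the kernel of a block of $340m^2$ actual rows misses $A_z$ with probability at least $0.7>1-1/e$.

Independent blocks and a union bound over the caps give $P(N(D)>340m^2l)\le2e^{m-l}$ for every integer $l\ge1$. Hence $\tau(D)\le Lm^3$. ∎

Apply Lemmas 2 and 3 to $D$ and $-D$. By (10), $\varphi_p(k)\le L\exp(-ck^c)$ uniformly in $p$. Thus $\sup_pV_p<\infty$, and Lemma 1 gives (ii).

### 4.2 Failure of the Tail Condition Gives a Coarse Cone

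We first find polytopes that the design maps to sets which contain a cube and barely extend past its upper faces.

**Lemma 4** *Suppose (iv) fails, and fix $n\ge2$ and $0<\eta<1$. Let $Y$ be an $n\times d$ matrix of independent copies of $\xi$. There are deterministic polytopes $K\subset\mathbb R^d$ such that, with probability tending to one as $d\to\infty$,*

$$[-1,1]^n\subseteq YK\subseteq(-\infty,1+\eta]^n. \tag{14}$$

*Proof:* Let $\Xi=(\xi_1,\ldots,\xi_n)$ be distributed as a column of $Y$, and define

$$Z_q=\{E[h\Xi]:0\le h\le1/q,\ Eh=1\},\qquad K_q=\Big\{y\in\mathbb R^d:0\le y_j\le\frac1{qd},\ \sum_jy_j=1\Big\}.$$

The sets $Z_q$ are the zonoid regions of [13]. The support function of $Z_q$ is $a\mapsto\mathrm{ES}_q(\langle a,\Xi\rangle)$, and that of $YK_q$ is its empirical version. Expected shortfall is Lipschitz for the Wasserstein $W_1$ distance. So the support functions converge, and $YK_q\to Z_q$ almost surely in Hausdorff distance. Using product densities $h$ for the inner bound and single coordinates for the outer bound, we get

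$$[-S_-(q),S_+(q)]^n\subseteq Z_{q^n}\subseteq[-S_-(q^n),S_+(q^n)]^n. \tag{15}$$

Fix a large integer $J$. Condition (iv) fails for $k=n^J$ at some $q$ and some sign. After replacing $K_q$ by $-K_q$ if needed, we may take this sign to be $+$. The sequences $s_l=S_+(q^{n^l})$ and $r_l=S_-(q^{n^l})$ are nondecreasing, and $s_J<2s_0$.

Discard every $l<J$ with $s_{l+1}>(1+\eta)s_l$. Also discard every $l$ for which $r_{l+1}>(1+\eta)r_l$ and $[r_l,r_{l+1}]$ meets $[\eta s_0,2s_0]$. The number of discarded indices is bounded in terms of $\eta$ alone, so some $l$ remains when $J$ is large. Put $Z=Z_{q^{n^{l+1}}}$ and define $W$ by the first applicable case:

- If $r_l\ge s_l$, let $W=Z/s_l$.
- If $r_{l+1}\le\eta s_0$, let $W=(Z-Z)/s_l$.
- Otherwise $r_l<s_l$ and $r_{l+1}\le(1+\eta)r_l$. Let $W=-Z/r_l$.

In each case, (15) gives $[-1,1]^n\subseteq W\subseteq(-\infty,1+2\eta]^n$. Apply the same operation to $K_{q^{n^{l+1}}}$, and dilate by $1+\eta$ to absorb the approximation error. Renaming $\eta$ proves (14). ∎

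Now let $n$ be large and even, and let $G$ be standard normal. Choose $t$ with $P(G>t)=1/n$, and then $\eta$ with $P(G>t(1+\eta))\ge0.9/n$. With $K$ from Lemma 4 and $z=d^{-1/2}(1,\ldots,1)$, set

$$D=\operatorname{cone}\{(z,-ty):y\in K\}\subset\mathbb R^{2d}.$$

Split $X=(X',Y)$ and put $b=X'z$, so that $X(z,-ty)=b-tYy$.

Suppose (14) holds. If $\|b\|_\infty\le t$, then $b\in tYK$, so $N(D)>n$. If $b_i>t(1+\eta)$, then row $i$ is strictly positive on $D\setminus\{0\}$, so $N(D)\le i$. As $d\to\infty$, the vector $b$ converges in law to a standard Gaussian. Therefore

$$\liminf_dP(N(D)>n)\ge(1-2/n)^n>\tfrac18,\qquad \liminf_dP(N(D)\le n/2)\ge1-e^{-0.45}>\tfrac18.$$

So $D$ is coarse at $n$ for large $d$, and (i) fails. This proves (i)⇒(iv). With Section 2.1, it also proves the last assertion of Theorem 1.

### 4.3 The Tail Condition Gives Contraction of Averages

Assume (iv), and write $M=k^4$ and $S=S_+$. Iteration gives $S_\pm(q^M)\ge16S_\pm(q)$. For $q\le1/2$ we deduce

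$$s:=S(q^{1/M})\le S(q)/16,\qquad b:=S(q/M)\le MS(q)/8. \tag{16}$$

The second inequality follows from (8) and $(1-q/M)^M\ge1-q$, since

$$\frac qMS(q/M)\le S_-(1-q/M)\le\frac{S_-(1-q)}{16}\le\frac{qS(q)}8.$$

Let $q\le q_0$, where $q_0<\min(1/2,P(\xi>0))$ is small. The definition of expected shortfall gives $P(\xi>s)\le q^{1/M}$ and $E(\xi-b)_+\le qb/M$. With $B=\#\{i\le m:\xi_i>s\}$,

$$\bar\xi_m\le s+\frac{bB}m+\frac1m\sum_{i\le m}(\xi_i-b)_+.$$

A nonnegative variable $Y$ has $\mathrm{ES}_q(Y)\le EY/q$. Hence

$$\mathrm{ES}_q(\bar\xi_m)\le s+b\,\mathrm{ES}_q(B/m)+b/M. \tag{17}$$

Jensen's inequality gives $\exp(\lambda\,\mathrm{ES}_q(B))\le q^{-1}Ee^{\lambda B}$. Taking $e^\lambda=q^{-1/(2M)}$, we obtain

$$\mathrm{ES}_q(B/m)\le\frac{2M}m+\frac{2Mq^{1/(2M)}}{\log(1/q)}\le\frac2M,$$

provided $m\ge2M^2$ and $q_0$ is small enough in terms of $M$. By (16) and (17), $\mathrm{ES}_q(\bar\xi_m)\le S(q)/2$.

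For $q_0\le q\le1/2$ and large $m$, we have $\mathrm{ES}_q(\bar\xi_m)\le1/(q_0\sqrt m)\le S(1/2)/2\le S(q)/2$. The same argument applies to $-\xi$, and (8) then covers $q>1/2$. This proves (iii), and with it Theorem 1. ∎

### 4.4 Examples

**Corollary 1** *The conditions of Theorem 1 hold for the standardized Gaussian, Laplace and logistic laws. They fail for the standardized Gumbel law and for every law that is bounded on one side.*

*Proof:* For the first three laws, $S_\pm(q)\sim c(\log(1/q))^a$ as $q\to0$, with $a>0$. The ratio $S_\pm(q^k)/S_\pm(q)$ tends to $k^a$ as $q\to0$ and, by (8), to $k$ as $q\to1$. It is nondecreasing in $k$, and tends to infinity with $k$ uniformly on compact subintervals. Hence (iv) holds.

On a bounded side, $S(q)$ has a finite limit as $q\to0$. On the light side of the Gumbel law, $S(q)\sim c\log\log(1/q)$. In both cases the ratio tends to $1$ for every $k$. ∎

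The order in (ii) is optimal. For symmetric $\xi$ with a density, Wendel's theorem [24] shows that $N(\mathbb R_+^p)-1$ is binomial with parameters $p-1$ and $1/2$.

## 5 Sample Complexity Bounds

### 5.1 Matching Bounds Based on Exponential Width

We first record the upper bound, in the form that follows from the method of [10].

**Proposition 1** *For every entry law as in Section 2.1, if $n\ge L\nu(A)$ then (2) holds with $\kappa=c$, with probability at least $1-e^{-cn}$. In particular, $\tau(D)\le L\nu(A)$.*

*Proof:* Conditionally on the signs, Bernstein's inequality gives the chaining hypothesis with $a=n^{-1/2}$. Thus $W_n\le L(w_g(A)+w_e(A)/\sqrt n)$. Apply (6) with $t=\beta\sqrt n/2$. ∎

For Laplace entries this cannot be improved on any cone.

**Theorem 2** *For the Laplace design there are absolute constants $c,L$ such that every nonzero closed convex cone $D$, in every dimension, satisfies*

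$$c\,\nu(A)\le\tau(D)\le L\,\nu(A),\qquad\operatorname{Var}N(D)\le L\tau(D).$$

*In particular, if $n\le c\nu(A)/2$, then $\inf_{u\in A}\|Xu\|_2=0$ with probability at least $1-L/\nu(A)$.*

*Proof:* Corollary 1 gives the variance bound and $V:=\sup_pV_p<\infty$. It remains to bound $\tau(D)$ from below; the last assertion then follows from Chebyshev's inequality. We will show that $XD$ realizes too many sign patterns to be compatible with the tail bound of Lemma 1.

Let $H$ be the binary entropy in bits, and put $c_1=1/(64(1+V))$. Fix $\delta\in(0,1/2)$ with $H(\delta)\le\min(0.1,c_1/2)$. Let $n$ be a multiple of $4$ with

$$n_0\le n\le c_2\big(w_g^2(A)+w_e(A)\big),$$

where $n_0$ is a large and $c_2$ a small absolute constant. If no such $n$ exists, then $\nu(A)$ is bounded and $\tau(D)\ge1$ suffices. Otherwise it is enough to prove $\tau(D)>n/8$.

**The width of a sum:** Put $\Phi=Ef(X_1+\dots+X_n)$. Jensen's inequality gives $\Phi\ge w_e(A)/\sqrt2$. Each coordinate of the sum is distributed as $\sqrt\Gamma\,G$, with $G$ standard normal and $\Gamma$ an independent Gamma$(n,1)$ variable. So Jensen's inequality also gives $\Phi\ge c\sqrt n\,w_g(A)$. By taking $c_2$ small, we can ensure $\Phi\ge\Lambda n$ for any prescribed constant $\Lambda$.

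**Spread combinations of rows:** The function $v\mapsto Ef(X^Tv)$ is convex, positively homogeneous, and invariant under permutations and sign changes. Therefore

$$\Phi\|v\|_1/n\le Ef(X^Tv)\le\Phi\qquad\text{for }v\in[-1,1]^n.$$

As a function of $X$, $f(X^Tv)$ is $\sqrt n$-Lipschitz in $\ell_2$ and $1$-Lipschitz in $\ell_1$. By (7), it deviates from its mean by more than $\delta\Phi/4$ with probability at most $2\exp(-cn\min(\delta^2\Lambda^2,\delta\Lambda))$.

Take a $\delta/8$-net of the cube in $\ell_\infty$ that contains the vertices and has at most $(L/\delta)^n$ points. For large $\Lambda$, with probability at least $1/2$ no net point has such a deviation. On this event, convexity bounds $f(X^Tv)$ by $2\Phi$ on the whole cube. Comparison with the nearest net point then gives

$$f(X^Tv)\ge\tfrac78\delta\Phi-\tfrac14\delta\Phi-\tfrac14\delta\Phi>0\quad\text{whenever }\|v\|_\infty\le1,\ \|v\|_1\ge\delta n. \tag{18}$$

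**Sign patterns:** Work on this event. For $\sigma\in\{\pm1\}^n$, the set

$$Q_\sigma=\Big\{v:0\le\sigma_iv_i\le1,\ \sum_i\sigma_iv_i\ge\delta n\Big\}$$

is compact and convex. By (18) and the minimax theorem, some $u\in D$ has $\langle v,Xu\rangle>0$ for all $v\in Q_\sigma$. After adding a small multiple of a fixed element of $A$, we may assume, almost surely, that $Xu$ has no zero coordinate.

The signs of $Xu$ differ from $\sigma$ in fewer than $\delta n$ places. Otherwise the restriction of $\sigma$ to those places would be a vector $v\in Q_\sigma$ with $\langle v,Xu\rangle<0$. Thus the set $\Sigma$ of strict sign patterns of $XD$ satisfies $|\Sigma|\ge2^{(1-H(\delta))n}$.

Pajor's lemma [18] states that $\Sigma$ shatters at least $|\Sigma|$ sets $I\subseteq\{1,\dots,n\}$, meaning that its restriction to $I$ is all of $\{\pm1\}^I$. At most $2^{0.82n}$ sets have size below $n/4$. So at least $|\Sigma|/2$ shattered sets have size at least $n/4$.

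If $I$ is shattered, the convex cone $X_ID$ meets every open orthant and therefore equals $\mathbb R^I$. In particular, some nonzero $u\in D$ is annihilated by all rows of $I$ except the last. For a fixed $I$, this has probability $P(N(D)\ge|I|)$. Taking the expectation of the number of large shattered sets yields

$$P(N(D)\ge n/4)\ge\tfrac14\,2^{-H(\delta)n}\ge\tfrac14e^{-c_1n/2}.$$

If $\tau(D)\le n/8$, Lemma 1 bounds the left side by $e^{-c_1n}$. This is a contradiction for $n\ge n_0$. ∎

By (5) and Proposition 1, i.i.d. sub-exponential entries never need more than $L(1+w_g^2+w_g\sqrt{\log p})$ samples. The following example attains this bound throughout the range $1\lesssim w_g\lesssim\sqrt{\log p}$.

**Corollary 2** *Let $p\ge3$ and $(\log p)^{-1/2}\le\epsilon\le1$. Let $R(\theta)=|\theta_1|+\epsilon^{-1}\sum_{j\ge2}|\theta_j|$ and $\theta^*=(-1,0,\ldots,0)$. The descent cone has $w_g^2(A)\asymp\epsilon^2\log p$, whereas the Laplace design has $\tau(D)\asymp\epsilon\log p$.*

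*Proof:* Here $D=\{u:\sum_{j\ge2}|u_j|\le\epsilon u_1\}$. Every $u\in A$ satisfies $\langle y,u\rangle\le|y_1|+\epsilon\max_{j\ge2}|y_j|$. The extreme rays show that $\sup_{u\in A}\langle y,u\rangle\ge(y_1+\epsilon\max_{j\ge2}|y_j|)/\sqrt{1+\epsilon^2}$. Hence $w_g(A)\asymp\epsilon\sqrt{\log p}$ and $w_e(A)\asymp\epsilon\log p$. Apply Theorem 2. ∎

At $\epsilon=(\log p)^{-1/2}$, Gaussian designs need $O(1)$ samples and Laplace designs need order $\sqrt{\log p}$. The same separation holds for the error set of the regularized estimator, defined by $R(\theta^*+u)\le R(\theta^*)+R(u)/2$ [3]. Its directions include $A$ and satisfy $\sum_{j\ge2}|u_j|\le3\epsilon|u_1|$, so their Gaussian width has the same order. The extension to all norms proposed in [21] is therefore false.

### 5.2 Matching Bounds Based on Dimension

We now determine how large the sample complexity of a coarse cone can be. For $p\ge16$, write $\ell_p=\log p\,(\log\log p)^2$.

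**Theorem 3** *(a) For every entry law as in Section 2.1 and every cone $D\subseteq\mathbb R^p$,*

$$\operatorname{Var}N(D)\le L\,\ell_p\,\tau(D).$$

*Hence $N(D)/\tau(D)\to1$ in probability whenever $\tau(D)/\ell_p\to\infty$.*

*(b) Let $\xi+1$ be a standard exponential variable. For every large $p$, some polyhedral norm on $\mathbb R^p$ has a descent cone that is coarse at some $n\asymp\ell_p$. This cone has $\operatorname{Var}N(D)\ge c\,\ell_p\,\tau(D)$.*

*Proof of (a):* Let $B_j=E[x_j\mid\mathbb I[x_j>0]]$. This centered variable takes two values, so it dominates in convex order every centered variable supported on a small fixed interval $[-c,c]$. Apply this to $cg/\|g\|_\infty$, conditionally on the absolute values of the coordinates of $g$. We obtain

$$a:=Ef(B)\ge c\,w_g(A)/\sqrt{\log p}.$$

Talagrand's inequality gives $P(f(B)\le a/2)\le Le^{-ca^2}$. Given $B$, the coordinates of $x-B$ are independent, centered and uniformly sub-exponential. By (3) and Bernstein's inequality, $P(f(x)=0)\le Le^{-ca}$.

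Proposition 1 and (5) give $\tau(D)\le L(w_g^2(A)+\log p)$. Also $w_g(-A)=w_g(A)$. Hence (10) yields

$$\varphi_p(k)\le L\exp\big(-c\sqrt{k/\log p}\big)\qquad\text{for }k\ge L\log p.$$

Use (9) below $k=M\log p$ and this estimate above it. For $M\ge L$,

$$V_p\le2M\log p+L(\log p)^2e^{-c\sqrt M}.$$

Take $M$ to be a large multiple of $(\log\log p)^2$ and apply Lemma 1.

*Proof of (b):* Let $n$ be the largest even integer at most $\ell_p/60$, and put $t=\log n$. For large $p$ we have $t\ge\log\log p$. Define

$$D=\operatorname{cone}\Big\{(1,ty):y\in\mathbb R_+^{p-1},\ \sum_jy_j=1\Big\}.$$

Write $X=(b,-Y)$, where $b$ is the first column. Then $X(1,ty)=b-tYy$, and all entries of $Y$ are at most $1$. A row with $b_i>t$ succeeds alone, and this has probability $1/(en)$. Therefore

$$P(N(D)\le n/2)\ge1-e^{-1/(2e)}>1/8.$$

Next, $N(D)>n$ whenever $a=b/t$ lies in the convex hull of the columns of $Y$. Splitting at $b_i=t/2$ gives, for large $t$,

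$$E\Big[\log\frac1{1-a_i^2};\ b_i\le t-1\Big]\le\frac2{t^2}+e^{-t/2}\log t\le\frac3{t^2}.$$

Also $P(\max_ib_i\le t-1)=(1-1/n)^n\to1/e$. By Markov's inequality, with probability at least $1/4$,

$$\|a\|_\infty<1\qquad\text{and}\qquad\prod_i\frac1{1-a_i^2}\le e^{30n/t^2}\le\sqrt p. \tag{19}$$

Condition on such an $a$. Let $P_a$ be the law of $(1-(1-a_i)\mathcal E_i)_{i\le n}$, where the $\mathcal E_i$ are independent standard exponentials. This law is log-concave with mean $a$. Direct integration shows that its density relative to the law of a column of $Y$ has second moment $\prod_i(1-a_i^2)^{-1}$.

A closed half-space containing the mean of a log-concave law has mass at least $1/e$ [16]. By Cauchy–Schwarz and (19), every closed half-space containing $a$ therefore has column probability at least $\alpha=e^{-2}p^{-1/2}$.

The $\varepsilon$-net theorem [11] states that, for a class of VC-dimension $d$, a sample of size $Ld\alpha^{-1}\log(2/\alpha)$ meets every member of mass at least $\alpha$, with probability at least $3/4$. Half-spaces in $\mathbb R^n$ have $d=n+1$, so the $p-1$ columns suffice for large $p$. On that event no half-space separates $a$ from the columns. Hence $P(N(D)>n)\ge3/16$, and $D$ is coarse at $n$. Section 2.1 supplies the norm and the variance bound. ∎

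## 6 Conclusions

For i.i.d. sub-exponential designs, $1+w_g^2+w_e$ is the worst-case order of the RE sample complexity on each nonzero closed convex cone, and the Laplace law attains it on all cones at once. The existence of a sharp transition is a separate matter from its location. It holds on all cones exactly when averaging contracts the entry law in the convex order, and otherwise it can fail only at sample sizes $O(\log p\,(\log\log p)^2)$.

Our upper bounds use independence of the entries, and Theorem 2 locates the transition only up to constants. An exact formula for the Laplace transition, and a version of Theorem 1 for rows with dependent coordinates, are left open.

## References

[1] D. Aldous. Weak concentration for first passage percolation times on graphs and general increasing set-valued processes. *ALEA*, 13, 2016.

[2] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3, 2014.

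[3] A. Banerjee, S. Chen, F. Fazayeli, and V. Sivakumar. Estimation with norm regularization. In *NIPS*, 2014.

[4] S. Bobkov and M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probability Theory and Related Fields*, 107, 1997.

[5] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 12, 2012.

[6] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 1965.

[7] M. E. Dyer, Z. Füredi, and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures & Algorithms*, 3, 1992.

[8] E. Friedgut. Sharp thresholds of graph properties, and the k-SAT problem. *Journal of the AMS*, 12, 1999.

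[9] S. Fu, H. Xu, Q. Zhang, and D. Tao. Restricted eigenvalues beyond Gaussian width: Threshold occupancy under heavy tails. *arXiv:2609.03504*, 2026.

[10] M. Genzel and C. Kipp. Generic error bounds for the generalized Lasso with sub-exponential data. *arXiv:2004.05361*, 2020.

[11] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

[12] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *arXiv:1312.3580*, 2013.

[13] G. Koshevoy and K. Mosler. Zonoid trimming for multivariate distributions. *Annals of Statistics*, 25, 1997.

[14] G. Lecué and S. Mendelson. Necessary moment conditions for exact reconstruction via basis pursuit. *arXiv:1404.3116*, 2014.

[15] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[16] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

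[17] S. Oymak and J. A. Tropp. Universality laws for randomized dimension reduction, with applications. *arXiv:1511.09433*, 2015.

[18] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[19] G. Pisier. Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell^1_n$. *C. R. Acad. Sci. Paris*, 277, 1973.

[20] M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

[21] V. Sivakumar, A. Banerjee, and P. Ravikumar. Beyond sub-Gaussian measurements: High-dimensional structured estimation with sub-exponential designs. In *NIPS*, 2015.

[22] M. Talagrand. *The Generic Chaining*. Springer, 2005.

[23] J. A. Tropp. Convex recovery of a structured signal from independent random linear measurements. *arXiv:1405.1102*, 2014.

[24] J. G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 11, 1962.

[25] J. Zhao. Small-ball marginals do not control restricted eigenvalues by Euclidean Gaussian width. *arXiv:2609.11795*, 2026.

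[26] A quantitative reverse Hargé inequality and applications in convex geometry. Preprint, *arXiv:2612.43060*.
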